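\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{defn*}{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nota}[thm]{Notation}
\newenvironment{restate}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}\newcommand{\B}{\mathcal B}\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}\newcommand{\G}{\mathcal G}\newcommand{\T}{\mathcal T}
\newcommand{\Pa}{\mathcal P}\newcommand{\Bin}{\mathbb B}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\tr}{tr}

\title{Uniform intersection property and stable interaction decomposition}
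\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Over a well-founded poset, a collection of vector subspaces has an interaction decomposition exactly when it has the intersection property. In a Hilbert space one needs the decomposition to be stable, that is, a Riesz decomposition. This forces a uniform lower bound on the angles between sums over lower sets. We prove that this bound is sufficient over every well-founded poset of finite width. It is not sufficient over any poset that contains binary trees of all heights, even if all angles are arbitrarily close to right angles. Among well-founded forests and distributive lattices these trees are the only obstruction. For a fixed bound on the angles, the worst condition number grows exponentially with the Strahler number of a well-founded forest, as a power of $n$ on the $n\times n$ grid, and at least exponentially with $|I|$ for general collections of subspaces indexed by the subsets of $I$. Stability also fails for the factor spaces along the branches of a Gaussian field on a tree.

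\smallskip
\noindent\textbf{MSC2020 subject classifications:} Primary 46C07; secondary 06A06, 47L35, 62H22\\
\noindent\textbf{Keywords.} Interaction decomposition, Friedrichs angle, Riesz decomposition, Factor spaces
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation}

The factor spaces $U(a)=L^2(X_i,\,i\in a)$ of independent random variables split as orthogonal sums $U(a)=\bigoplus_{b\subseteq a}S_b$ of interaction subspaces. For dependent variables orthogonality is lost. Its substitute is an estimate
\begin{equation}\label{riesz}
\alpha\sum_a\|s_a\|^2\le\Big\|\sum_a s_a\Big\|^2\le\beta\sum_a\|s_a\|^2,\qquad s_a\in S_a,
\end{equation}
with $0<\alpha\le\beta<\infty$. It says that a function and its interactions determine each other continuously. For a fixed finite set of variables, such decompositions were obtained under bounds on the density by Stone \cite{Stone} and by Chastaing, Gamboa and Prieur \cite{CGP}. Il Idrissi et al.\ \cite{Idrissi} gave sufficient conditions in terms of Friedrichs angles.

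Sergeant-Perthuis found the structure behind these decompositions. An increasing collection of vector subspaces over a well-founded poset splits into direct sums if and only if it has the \emph{intersection property}: the sums over two lower sets meet in the sum over their intersection \cite{SP1}. In a Hilbert space, it splits into orthogonal sums if and only if these sums meet at right angles \cite[Theorem 3.1]{SP2}. The first theorem gives no estimate, and the second excludes most dependent variables. We study the case between them, where the angles are bounded away from zero and one asks for \eqref{riesz}. Here, unlike in \cite{SP1,SP2}, the answer depends on the shape of the poset.

Two cases are classical. A well-ordered chain is handled by the Gram--Schmidt process. An antichain is handled by averaging over signs, as for bounded Boolean algebras of projections \cite{Wermer}. The closest other work concerns Arveson's distance formula for nests \cite{Arveson}, and its failure for commutative subspace lattices, found by Davidson and Power \cite{DP} and explained by Larson \cite{Larson}. We use ideas from these papers and say where.

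\subsection{Main results of this document}

\begin{nota}
Hilbert spaces are real. For $a$ in a poset $\A$, put $\hat a=\{b: b\le a\}$ and $\hat a^*=\{b:b<a\}$. A \emph{collection} over $\A$ is an increasing function $U$ from $\A$ to the closed subspaces of a Hilbert space $V$. For a lower set $\B$, the closed span of $(U(b),b\in\B)$ is $U(\B)$, and $\pi(\B)$ is the orthogonal projection onto it. We assume $V=U(\A)$. For an orthogonal sum $H=\bigoplus_{a\in\A}H_a$ we write $H(\B)=\bigoplus_{b\in\B}H_b$.
\end{nota}

\subsubsection{Uniform intersection property}

\begin{defn*}[Stable decomposition]
A \emph{stable decomposition} of $U$ is a bounded invertible operator $\Phi$ from an orthogonal sum $H=\bigoplus_{a\in\A}H_a$ onto $V$ such that $\Phi H(\hat a)=U(a)$ for all $a$. The \emph{condition number} $\kappa(U)$ is the infimum of $\|\Phi\|\,\|\Phi^{-1}\|$ over stable decompositions. It is infinite if there is none.
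\end{defn*}

The spaces $S_a=\Phi H_a$ then satisfy \eqref{riesz}. Conversely, if closed subspaces $S_a$ satisfy \eqref{riesz} and each $U(a)$ is the closed span of $(S_b,b\le a)$, then the sum map is a stable decomposition.

\begin{defn*}[Uniform intersection property]
The collection $U$ has the \emph{uniform intersection property} if
\begin{equation}\tag{uI}
c(U):=\sup_{\B,\C\text{ lower sets}}\|\pi(\B)\pi(\C)-\pi(\B\cap\C)\|<1 .
\end{equation}
For $0<c<1$, let $\kappa_\A(c)$ be the supremum of $\kappa(U)$ over the collections $U$ over $\A$ with $c(U)\le c$.
\end{defn*}

Property (uI) is necessary for a stable decomposition (Lemma \ref{renorm}).

\subsubsection{Width and binary trees}

The \emph{width} of $\A$ is the supremum of the sizes of its antichains. Let $\Bin_s$ be the set of binary words of length at most $s$, ordered by prefix. Let $s(\A)$ be the supremum of the $s$ for which $\Bin_s$ has an order-embedding into $\A$. A \emph{forest} is a poset in which every $\hat a$ is a chain, and a \emph{tree} is a forest with a least element. For a finite tree, $s(\A)+1$ is the Strahler number.

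\begin{restate}{Theorem \ref{width}}
Let $\A$ be well-founded, of finite width $w$, and let $0<c<1$. Then $\kappa_\A(c)$ is bounded by a constant that depends only on $w$ and $c$.
\end{restate}

\begin{restate}{Theorem \ref{lower}}
For every $0<c<1$ there is $\gamma>0$ such that $\kappa_\A(c)\ge\frac14e^{\gamma s(\A)}$ for every nonempty poset $\A$. If $s(\A)=\infty$, some collection $U$ over $\A$ with $c(U)\le c$ has no stable decomposition.
\end{restate}

\subsubsection{Equivalence theorem}

\begin{restate}{Theorem \ref{equivalence}}
Let $\A$ be a well-founded poset that is a forest or a distributive lattice. The following are equivalent.
\begin{enumerate}
\item Every collection over $\A$ that satisfies (uI) has a stable decomposition.
\item For some $c>0$, every collection over $\A$ with $c(U)\le c$ has a stable decomposition.
\item $s(\A)<\infty$.
\end{enumerate}
For a distributive lattice they hold exactly when the width is finite.
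\end{restate}

In particular the equivalence of \cite{SP1,SP2} has no stable version over $\N^2$, or over the finite subsets of an infinite set. Corollary \ref{growth} gives the rates for a fixed $c$. The logarithm of $\kappa_\A(c)$ has order $s(\A)$ for well-founded forests and order $\log n$ for the $n\times n$ grid. For the power set $\Pa(I)$ it lies between orders $|I|$ and $|I|\log|I|$.

The obstruction is also met by actual factor spaces.

\begin{restate}{Theorem \ref{gauss}}
For every $c>0$ there are a countable well-founded tree $\T$ and jointly Gaussian finite-dimensional vectors $(Y_v,v\in\T)$ such that the collection $F(v)=L^2(Y_u,\,u\le v)$ satisfies $c(F)\le c$ and has no stable decomposition.
\end{restate}

We do not classify all posets, and we do not close the logarithmic gap for $\Pa(I)$. The lower bound over $\Pa(I)$ is for general collections; our example with factor spaces is indexed by a tree.

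\subsection{Structure of this document}

Section \ref{s2} shows how to assemble stable decompositions from smaller ones. Section \ref{s3} proves the upper bounds and Section \ref{s4} the lower bound. Section \ref{s5} combines them. Section \ref{s6} treats Gaussian factor spaces.

\section{Stable decomposability and uniform intersection property}\label{s2}

The \emph{cosine} of two subspaces is the supremum of $|\langle u,v\rangle|$ over their unit balls. With $\D=\B\cap\C$ one has
\[\pi(\B)\pi(\C)-\pi(\D)=(\pi(\B)-\pi(\D))(\pi(\C)-\pi(\D)).\]
So $c(U)$ is the supremum of the cosines of $U(\B)\ominus U(\D)$ and $U(\C)\ominus U(\D)$. In particular (uI) implies $U(\B)\cap U(\C)=U(\B\cap\C)$. For an orthogonal sum of collections, $c(\bigoplus U_i)=\sup c(U_i)$.

\begin{lem}\label{renorm}
Let $J$ be an isomorphism from $V$ onto a Hilbert space. Then
\[1-c(JU)\ge\frac{1-c(U)}{\|J\|^2\|J^{-1}\|^2}.\]
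In particular $c(U)\le1-\kappa(U)^{-2}$.
\end{lem}

\begin{proof}
For $0\le c\le1$, the bound $c(U)\le c$ is equivalent to the following: for all lower sets $\B,\C$ and all $u\in U(\B)$, $v\in U(\C)$,
\[\|u+v\|^2\ge(1-c)(\|u\|^2+\|v\|^2),\]
where the norms are taken in $V/U(\B\cap\C)$. The operator $J$ changes these quotient norms by factors between $\|J^{-1}\|^{-1}$ and $\|J\|$. For the last claim, apply this to $J=\Phi$ and to the collection $a\mapsto H(\hat a)$, for which $c=0$.
\end{proof}

\begin{nota}
In Sections \ref{s2} and \ref{s3} we assume $c(U)\le c<1$ and put $t=c/\sqrt{1-c^2}$. An \emph{$M$-decomposition} is a stable decomposition with $\|\Phi\|\le M$ and $\|\Phi^{-1}\|\le M$. Note that $\Phi H(\B)=U(\B)$ for every lower set $\B$.
\end{nota}

\begin{defn}[Subquotient]
For lower sets $\B'\subseteq\B$, the collection $U_{\B/\B'}$ over $\B\setminus\B'$ is given on lower sets by
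\[U_{\B/\B'}(\C)=U(\B'\cup\C)\ominus U(\B').\]
\end{defn}

The cosines that define $c(U_{\B/\B'})$ are among those that define $c(U)$. Hence $c(U_{\B/\B'})\le c$.

In the next two lemmas $\B$ is a lower set, $V_1=U(\B)$, $V_2=V_1^\perp$ and $U'=U_{\A/\B}$. A subset of $\A\setminus\B$ is \emph{$\B$-nested} if the sets $\hat a\cap\B$, for $a$ in that subset, form a chain. Operators $V_2\to V_1$ are extended by zero on $V_1$.

The first lemma is a form of Arveson's distance formula \cite{Arveson}. We use Parrott's theorem \cite{Parrott}: if one row and one column of a $2\times2$ operator matrix are given, each of norm at most $t$, the remaining entry can be chosen so that the matrix has norm at most $t$.

\begin{lem}\label{lift}
If $\D$ is $\B$-nested, there is $N:V_2\to V_1$ with $\|N\|\le t$ and $(1+N)U'(a)\subseteq U(a)$ for all $a\in\D$.
\end{lem}

\begin{proof}
For a lower set $\C$ put $X_\C=U(\B\cup\C)\ominus V_1$, and let $Q_\C$ be the projection onto $V_1\ominus U(\B\cap\C)$. For $u\in U(\C)\ominus U(\B\cap\C)$ one has $\|\pi(\B)u\|\le c\|u\|$. So $1-\pi(\B)$ maps this space isomorphically onto $X_\C$. Write the inverse as $v\mapsto v+L_\C v$, where $L_\C=Q_\C L_\C$ and $\|L_\C\|\le t$. Since $U(\C)\cap V_1=U(\B\cap\C)$, we have for $v\in X_\C$ and $y\in V_1$
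\begin{equation}\label{criterion}
v+y\in U(\C)\iff Q_\C y=L_\C v .
\end{equation}
It follows that $L_{\C'}=Q_{\C'}L_\C$ on $X_\C$ whenever $\C\subseteq\C'$.

Let $\C_1\subseteq\dots\subseteq\C_n$ be lower sets and put $N_1=L_{\C_1}$. Suppose that $N_i:X_{\C_i}\to V_1$ has norm at most $t$ and $Q_{\C_i}N_i=L_{\C_i}$. We look for an extension $N_{i+1}$ to $X_{\C_{i+1}}$ with $Q_{\C_{i+1}}N_{i+1}=L_{\C_{i+1}}$. This prescribes a column and a row that agree on their common entry. Parrott's theorem gives such an extension of norm at most $t$.

So for any finite chain of lower sets there is $N:V_2\to V_1$ with $\|N\|\le t$ and $Q_\C N=L_\C$ on $X_\C$ for every $\C$ in the chain. Balls are compact in the weak operator topology, so the same holds for infinite chains.

Apply this to the chain $\C_a=\{b:\hat b\cap\B\subseteq\hat a\}$, $a\in\D$. One has $\hat a\subseteq\C_a$ and $\C_a\cap\B=\hat a\cap\B$. Hence $Q_{\hat a}N=L_{\hat a}$ on $X_{\hat a}=U'(a)$, and \eqref{criterion} concludes.
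\end{proof}

\begin{lem}\label{extend}
Let $\Phi_1,\Phi_2$ be $M$-decompositions of $U_{\B/\emptyset}$ and $U'$. Suppose that $\A\setminus\B$ is partitioned into $\B$-nested sets $\D_1,\dots,\D_w$. Then there is $N:V_2\to V_1$ with $\|N\|\le wtM^2$ such that
\[\Phi=(1+N)(\Phi_1\oplus\Phi_2)\]
is a $(1+\|N\|)M$-decomposition of $U$. If $w=1$ one can take $\|N\|\le t$.
\end{lem}

\begin{proof}
Let $N_k$ be given by Lemma \ref{lift} for $\D_k$, and let $P_k$ project onto $\bigoplus_{a\in\D_k}H_a$. Put $N=\sum_kN_k\Phi_2P_k\Phi_2^{-1}$, which is $N_1$ if $w=1$. Then $(1+N)^{-1}=1-N$, and $\Phi H_b\subseteq U(b)$ for all $b$. So $\Phi H(\hat a)\subseteq U(a)$, with equality for $a\in\B$.

Let $a\notin\B$ and $v\in U(a)$. The component of $v$ in $V_2$ equals $\Phi_2\xi$ for some $\xi\in H(\hat a\setminus\B)$. Then $v-\Phi\xi$ lies in $U(a)\cap V_1=\Phi H(\hat a\cap\B)$. Therefore $v\in\Phi H(\hat a)$.
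\end{proof}

\begin{lem}\label{sums}
Let $\A$ be partitioned into sets $\A_i$.
\begin{enumerate}
\item Suppose that the indices are well-ordered and that $\A_i$ lies entirely below $\A_j$ for $i<j$. If the successive subquotients have $M$-decompositions, so does $U$. In particular a collection over a well-ordered chain has a $1$-decomposition.
\item Suppose that elements of distinct $\A_i$ are incomparable. If the restrictions to the $\A_i$ have $M$-decompositions, then $U$ has an $M\sqrt{(1+c)/(1-c)}$-decomposition.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $V_i=U(\A_{\le i})\ominus U(\A_{<i})$. Transfinite induction gives $U(\A_{<i})=\bigoplus_{j<i}V_j$ and $V=\bigoplus_jV_j$. For $a\in\A_i$ the space $U(a)$ contains $U(\A_{<i})$. So the orthogonal sum of the given decompositions is a decomposition of $U$.

(2) Take finitely many $v_i\in U(\A_i)$ and signs $\epsilon_i$. The two partial sums of constant sign belong to disjoint lower sets. So the ratio of $\|\sum\epsilon_iv_i\|^2$ to $\|\sum v_i\|^2$ lies between $(1-c)/(1+c)$ and its inverse. Averaging over the signs gives the same bounds for the ratio of $\sum\|v_i\|^2$ to $\|\sum v_i\|^2$. Now compose the given decompositions with the sum map.
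\end{proof}

\section{Uniform intersection property implies stable decomposability in finite width}\label{s3}

\subsection{Main theorem for posets of finite width}

Each use of Lemma \ref{extend} costs a factor, so it cannot be applied once for each element. We cut the poset into layers that need only a bounded number of uses, and then glue all the layers at once.

\begin{thm}\label{width}
Let $\A$ be well-founded, of finite width $w$, and let $0<c<1$. Then $\kappa_\A(c)$ is bounded by a constant that depends only on $w$ and $c$.
\end{thm}

\begin{proof}
By Dilworth's theorem \cite{Dilworth}, $\A$ is a union of chains $\mathcal K_1,\dots,\mathcal K_w$. We build an $M(w,c)$-decomposition by induction on the number $w$ of chains. The case $w=1$ is in Lemma \ref{sums}(1).

Consider the graph that joins incomparable elements. Of any two of its connected components, one lies entirely below the other. The components are well-ordered because $\A$ is well-founded. By Lemma \ref{sums}(1) we may assume that the graph is connected.

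\smallskip
\noindent\underline{Layers.} Let $\B_{-1}=\emptyset$ and let $\B_0$ consist of one minimal element. For $i\geq 0$, let $\B_{i+1}$ be the set of elements that are not strict upper bounds of $\B_i$. It is a lower set. It contains $\B_i$ and all neighbours of $\B_i$ in the graph, so $\bigcup_i\B_i=\A$. By construction, for $i\ge1$,
\begin{equation}\label{sandwich}
a\in\B_i\setminus\B_{i-1}\implies\B_{i-2}\subseteq\hat a\subseteq\B_i .
\end{equation}

\noindent\underline{One layer.} Fix $i\ge0$. Let $\mathcal Z_k$ be the lower set of elements that are not strict upper bounds of $\B_i\cap\mathcal K_k$. Then $\B_{i+1}=\bigcup_k\mathcal Z_k$. An element of $\mathcal K_k\setminus\B_i$ lies above all of $\B_i\cap\mathcal K_k$, so $\mathcal Z_k\setminus\B_i$ misses $\mathcal K_k$.

The lower sets $\B_i\cup\mathcal Z_1\cup\dots\cup\mathcal Z_k$ therefore lead from $\B_i$ to $\B_{i+1}$ in $w$ steps, each covered by $w-1$ chains. Apply the induction hypothesis to each step. A chain is nested for any lower set, so we can join the steps by $w-1$ uses of Lemma \ref{extend}.

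Thus every $U_{\B_i/\B_{i-1}}$ has an $M$-decomposition $\Phi_i$, where $M$ depends only on $w$ and $c$.

\smallskip
\noindent\underline{Gluing.} Put $V_i=U(\B_i)\ominus U(\B_{i-1})$, so that $V=\bigoplus_iV_i$. For $i\ge1$, Lemma \ref{extend} gives $N_i:V_i\to V_{i-1}$, of norm at most $wtM^2$, such that $(1+N_i)(\Phi_{i-1}\oplus\Phi_i)$ decomposes $U_{\B_i/\B_{i-2}}$. Let $N$ be equal to $N_i$ on $V_i$ and to $0$ on $V_0$. Then $\|N\|\le wtM^2$. Define
\[\Phi=e^{N}\,\bigoplus_i\Phi_i .\]
Both $\Phi$ and $\Phi^{-1}$ have norm at most $Me^{wtM^2}$.

The operators $e^{\pm N}$ preserve each $U(\B_j)$, so $\Phi H(\B_j)=U(\B_j)$. Let $a\in\B_i\setminus\B_{i-1}$ with $i\ge1$. By \eqref{sandwich}, both $\Phi H(\hat a)$ and $U(a)$ lie between $U(\B_{i-2})$ and $U(\B_i)$. The map induced by $\Phi$ on this subquotient is $(1+N_i)(\Phi_{i-1}\oplus\Phi_i)$. Hence $\Phi H(\hat a)=U(a)$.
\end{proof}

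\subsection{Forests, grids and power sets}

\begin{prop}\label{upper}
Let $0<c<1$.
\begin{enumerate}
\item If $\A$ is a well-founded forest with $s(\A)=s<\infty$, then $\kappa_\A(c)\le\big(\frac{1+c}{1-c}(1+t)^2\big)^{s+1}$.
\item If $\A=\{1,\dots,n\}^2$, then $\kappa_\A(c)\le(1+t)^{2\lceil\log_2n\rceil}$.
\item If $|I|=n$, then $\kappa_{\Pa(I)}(c)\le n!\,\big(3/\sqrt{1-c^2}\big)^{n+1}$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) We use induction on $s$, starting from $s=-1$ for the empty forest. A well-founded forest is a disjoint union of trees, which Lemma \ref{sums}(2) puts together. So let $\A$ be a tree with $s(\A)=s$.

Let $\B$ be the lower set of those $a$ for which $\{b:b\ge a\}$ contains a copy of $\Bin_s$. Two incomparable elements of $\B$, together with the root, would give a copy of $\Bin_{s+1}$. So $\B$ is a well-ordered chain. The forest $\A\setminus\B$ is then $\B$-nested, and it contains no copy of $\Bin_s$. Apply Lemma \ref{extend} with $w=1$.

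(2) In a product of two finite chains, let $\B$ consist of the elements whose first coordinate is in the lower half. Its complement is $\B$-nested. After $\lceil\log_2n\rceil$ rounds of halving only chains remain. Each round multiplies $M$ by at most $1+t$.

(3) Let $H_a=U(a)\ominus U(\hat a^*)$ and let $\Phi$ be the sum map, so $\|\Phi\|\le2^{n/2}$. Put $K=(1-c^2)^{-1/2}$ and let $v=\sum s_a$ with $s_a\in H_a$. The lower set $\C=\{b:a\not\le b\}$ meets $\hat a$ in $\hat a^*$. Hence
\[\|s_a\|\le K\dist(s_a,U(\C))\le K\Big(\|v\|+\sum_{b>a}\|s_b\|\Big).\]
Iterating bounds $\sum_a\|s_a\|$ by $\|v\|\sum K^{|\mathcal K|}$, the last sum being over the nonempty chains $\mathcal K$ of $\Pa(I)$. This sum is at most $n!\,(2K)^{n+1}$. So $\Phi$ is bounded below, and $\Phi H(\hat a)=U(a)$ by induction on $a$.
\end{proof}

\section{Counterexample over binary trees}\label{s4}

The starting point is a failure of the distance formula, in the sense of \cite{DP}, on a finite tree. The obstruction will be detected by tensor powers of one operator of trace norm one, as in Larson's dual product \cite{Larson}. The main step is to realise the $h$-th tensor power over a tree of height $O(h)$, with angles that do not deteriorate as $h$ grows.

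\subsection{A finite building block}

\begin{lem}\label{block}
Let $\theta>0$. There are a finite tree $\G$ and a finite-dimensional Hilbert space $E=\bigoplus_{x\in\G}E_x$, with $E_x=0$ at the root, that have the following property. For every $0<\rho<1$ there are a finite set $\Lambda$, a map $\lambda\mapsto x(\lambda)$ from $\Lambda$ to $\G$, and operators $T,W:\ell^2(\Lambda)\to E$ with columns $t_\lambda,w_\lambda$, such that:
\begin{enumerate}
\item if $\B$ is a lower set and $\xi$ is supported on $\{\lambda:x(\lambda)\in\B\}$, then $\dist(T\xi,E(\B))\le\theta\|\xi\|$;
\item $w_\lambda\perp E_x$ for $x\le x(\lambda)$, the trace norm $\|W\|_1$ is $1$, and $\sum_\lambda\langle t_\lambda,w_\lambda\rangle=2$;
\item $\tau=\max_\lambda\|t_\lambda\|$ satisfies $16\tau^2|\Lambda|^{1/2}\le\rho$. In particular $\tau\le1/4$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $k\geq 4$ be even and $\Sigma=\{0,\dots,k-1\}$. For $\sigma\in\Sigma$ put $\sigma'=\sigma+k/2$ modulo $k$. The matrix
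\[P(\sigma,\omega)=\tfrac2k\cos\big(\pi(\sigma-\omega)/k\big)\]
is an orthogonal projection of rank two on $\ell^2(\Sigma)$, and $P(\sigma,\sigma')=0$. A nonzero function in its range is a combination of $\cos(\pi\sigma/k)$ and $\sin(\pi\sigma/k)$, so it has at most one zero in $\Sigma$.

We claim that there is a constant $C_k$ such that, whenever $f$ vanishes on $J\subseteq\Sigma$,
\begin{equation}\label{local}
\sum_{\sigma\in J}f(\sigma')^2\le\frac4k\|f\|^2+C_k\|f-Pf\|^2 .
\end{equation}
For $|J|\le1$ this follows from $|Pf(\sigma')|^2\le\frac2k\|f\|^2$. For $|J|\ge2$, the operator $1-P$ is injective on the functions that vanish on $J$, so $\|f\|^2\le C_k\|f-Pf\|^2$ for a suitable $C_k$.

Let $\G$ be the tree of words over $\Sigma$ of length at most $n$. To begin with, take $\Lambda=\Sigma^n$ and $x(\lambda)=\lambda$. On $\ell^2(\Lambda)$ consider the increasing projections
\[Q_j=1^{\otimes j}\otimes P^{\otimes(n-j)},\qquad0\le j\le n.\]
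For a word $x$ of length $j\ge1$, let $x'$ be obtained by changing its last letter $\sigma$ to $\sigma'$. Put $E_x=\ell^2(\Sigma^{n-j})$ and
\[(T_0\xi)_x=(Q_j\xi)(x',\cdot).\]
Then $T_0^*T_0=\sum_{j=1}^nQ_j$.

Let $\xi$ be supported in a lower set $\B$. If $x\notin\B$ has length $j$, then $\xi(x,\cdot)=0$, and so $(Q_j\xi)(x,\cdot)=0$. Apply \eqref{local} to $Q_j\xi$ as a function of its $j$-th letter, with the other letters fixed. Summing over these letters and over $j$ gives
\[\dist(T_0\xi,E(\B))^2\le\sum_{j=1}^n\Big(\frac4k\|Q_j\xi\|^2+C_k\|(Q_j-Q_{j-1})\xi\|^2\Big)\le\Big(\frac{4n}k+C_k\Big)\|\xi\|^2 .\]

Put $W_0=T_0Q_0$. If $x$ is the prefix of length $j\geq 1$ of $\lambda$, then $(W_0e_\lambda)_x=(Q_0e_\lambda)(x',\cdot)$ contains the factor $P(\lambda_j',\lambda_j)=0$. Moreover $W_0^*W_0=W_0^*T_0=nQ_0$, and $Q_0$ has rank $2^n$. So $\|W_0\|_1=2^n\sqrt n$ and $\tr W_0^*T_0=2^nn$. Therefore
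\[T=2T_0/\sqrt n,\qquad W=W_0/(2^n\sqrt n)\]
satisfy (2). They satisfy (1) once $k$, and then $n$, are so large that $16/k+4C_k/n\le\theta^2$.

Finally replace each $\lambda$ by $m$ copies, with columns $t_\lambda/\sqrt m$ and $w_\lambda/\sqrt m$. This composes $T$ and $W$ with one co-isometry, so (1) and (2) are preserved. It divides $\tau^2|\Lambda|^{1/2}$ by $\sqrt m$, which gives (3) for large $m$.
\end{proof}

\subsection{Iterating the block}

Fix the data of Lemma \ref{block} and an integer $h\ge1$. We build a tree $\T_h$ out of \emph{blocks} $\G_p$, indexed by the words $p$ over $\Lambda$ of length $|p|\le h$.
\begin{itemize}
\item If $|p|<h$, the block $\G_p=\{p\}\times\G$ is a copy of $\G$.
\item If $|p|=h$, the block is a single point, also written $p$.
\item The block $\G_{p\lambda}$ is attached above the element $(p,x(\lambda))$.
\end{itemize}
Put
\[K_{(p,x)}=E_x\otimes E^{\otimes(h-|p|-1)},\qquad K_p=\R e_p\quad(|p|=h),\qquad K=\bigoplus_{v\in\T_h}K_v .\]
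The part of $K$ in the block $p$ is thus $E^{\otimes(h-|p|)}$. Let $N$ send a vector $\varphi$ of the block $p\lambda$ to the vector $t_\lambda\otimes\varphi$ of the block $p$, and let $N$ vanish on the root block. This operator is nilpotent. Our collection is
\begin{equation}\label{defU}
U_h(\B)=(1-N)^{-1}K(\B).
\end{equation}
The operator $(1-N)^{-1}$ is very large. The next proof shows that, on each lower set separately, it can be replaced by an operator close to the identity.

\begin{prop}\label{angles}
Let $P(\B)$ be the projection onto $K(\B)$. Then $\|\pi(\B)-P(\B)\|\le\theta$ for every lower set $\B$ of $\T_h$. Hence $c(U_h)\le3\theta$ for all $h$.
\end{prop}

\begin{proof}
Let $\B^+$ be the union of the blocks that meet $\B$. If the block $p\lambda$ meets $\B$, then $(p,x(\lambda))\in\B$. So $N$ preserves $K(\B^+)$. Put
\[N_\B=(1-P(\B))\,N\,P(\B^+).\]
For each $p$, the operator $N$ maps the sum of the blocks $p\lambda$ to the block $p$ as $T\otimes1$. So Lemma \ref{block}(1) gives $\|N_\B\|\le\theta$. Like $N$, the operator $N_\B$ is nilpotent.

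Let $\varphi\in K(\B)$ and $\psi=(1-N_\B)^{-1}\varphi$. Then $\psi\in K(\B^+)$ and
\[(1-N)\psi=\varphi-P(\B)N\psi\in K(\B).\]
So $\psi\in U_h(\B)$. Counting dimensions, every vector of $U_h(\B)$ arises in this way. Since $\|\psi-\varphi\|\le\theta\|\psi\|$, we get $\|(1-P(\B))\pi(\B)\|\le\theta$. For projections of equal finite rank this norm is $\|\pi(\B)-P(\B)\|$. The last claim follows from $P(\B)P(\C)=P(\B\cap\C)$.
\end{proof}

For $p=\lambda_1\cdots\lambda_h$ put
\[y_p=(1-N)^{-1}e_p,\qquad w_p=w_{\lambda_1}\otimes\dots\otimes w_{\lambda_h},\]
where $w_p$ is placed in the root block. The component of $y_p$ in that block is $t_{\lambda_1}\otimes\dots\otimes t_{\lambda_h}$. We have
\begin{equation}\label{witness}
y_p\in U_h(p),\qquad\|y_p\|\le2,\qquad\sum_{|p|=h}\langle y_p,w_p\rangle=2^h,\qquad w_p\perp U_h(\hat p^*).
\end{equation}
The second relation follows from $\tau\le1/4$, and the third from Lemma \ref{block}(2). For the last one, an element $v<p$ has the form $(\lambda_1\cdots\lambda_{i-1},x)$ with $x\le x(\lambda_i)$. For $\varphi\in K_v$, the root component of $(1-N)^{-1}\varphi$ is $t_{\lambda_1}\otimes\dots\otimes t_{\lambda_{i-1}}\otimes\varphi$. Its $i$-th factor lies in $E_x$, which is orthogonal to $w_{\lambda_i}$.

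\begin{lem}\label{obstruction}
Let $U$ be a collection over any poset $\A$, in a Hilbert space that contains $K$. Suppose that there are distinct elements $a_p\in\A$, for $|p|=h$, with $y_p\in U(a_p)$ and $w_p\perp U(\hat a_p^*)$. Then $\kappa(U)\ge2^{h-1}$.
\end{lem}

\begin{proof}
Let $\Phi$ be a stable decomposition, and let $\xi_p$ be the component of $\Phi^{-1}y_p$ in $H_{a_p}$. The $\xi_p$ are orthogonal and have norm at most $2\|\Phi^{-1}\|$. So the operator $Z:e_p\mapsto\Phi\xi_p$ on $\ell^2(\Lambda^h)$ has norm at most $2\|\Phi\|\|\Phi^{-1}\|$. Also $y_p-\Phi\xi_p\in U(\hat a_p^*)$, which is orthogonal to $w_p$. Therefore
\[2^h=\sum_p\langle Ze_p,w_p\rangle\le\|Z\|\,\|W^{\otimes h}\|_1\le2\|\Phi\|\|\Phi^{-1}\|.\qedhere\]
\end{proof}

\subsection{Main theorem for posets containing binary trees}

\begin{thm}\label{lower}
For every $0<c<1$ there is $\gamma>0$ such that $\kappa_\A(c)\ge\frac14e^{\gamma s(\A)}$ for every nonempty poset $\A$. If $s(\A)=\infty$, some collection $U$ over $\A$ with $c(U)\le c$ has no stable decomposition.
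\end{thm}

\begin{proof}
Take $\theta=c/3$ and $\rho=1/2$. The tree $\T_h$ has height $O(h)$, and the number of children of an element is bounded independently of $h$. Coding children by binary words of a fixed length embeds $\T_h$ in $\Bin_{Lh}$, for some $L=L(c)$.

Suppose $1\le h\le s(\A)/L$, and let $f:\T_h\to\A$ be an order-embedding. The pushforward $f_!U_h(\B)=U_h(f^{-1}\B)$ is a collection over $\A$, and $c(f_!U_h)\le c$ by Proposition \ref{angles}. By \eqref{witness}, Lemma \ref{obstruction} applies with $a_p=f(p)$. So $\kappa_\A(c)\ge2^{h-1}$. Since always $\kappa_\A(c)\ge1$, the first claim holds with $\gamma=(\log2)/L$.

If $s(\A)=\infty$, let $U$ be the orthogonal sum of these pushforwards over all $h$. Then $c(U)\le c$, and Lemma \ref{obstruction} applies to $U$ for every $h$.
\end{proof}

\begin{rem}
By Proposition \ref{angles}, every projection $\pi(\B)$ of this counterexample is within $c/3$ of the corresponding projection of an orthogonally decomposed collection. So when $s(\A)=\infty$, an arbitrarily small uniform perturbation can destroy stable decomposability while keeping (uI).
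\end{rem}

\section{Equivalence theorem for forests and distributive lattices}\label{s5}

The tree $\Bin_s$ embeds in the power set of $\{1,\dots,s\}\times\{0,1\}$, by sending a word to its graph. It also embeds in the grid $\{1,\dots,2^{s+1}\}^2$. For this, send a word to its ranks in the two dictionary orders given by $0<1$ and by $1<0$.

\begin{lem}\label{lattice}
A distributive lattice of infinite width contains every grid $\{1,\dots,n\}^2$ as a subposet.
\end{lem}

\begin{proof}
Take a finite antichain that is large in terms of $n$. It generates a finite distributive lattice, which by Birkhoff's theorem is the lattice of lower sets of a finite poset $\mathcal J$. If $\mathcal J$ has an antichain of size $2n$, the lattice contains the power set of that antichain, and hence the grid.

Otherwise $\mathcal J$ is partitioned into $k<2n$ chains. Counting the elements of a lower set in each chain embeds the lattice as a sublattice of $\N^k$. By Ramsey's theorem our antichain contains a sequence $x_1,\dots,x_{2n}$ along which each coordinate is strictly increasing, strictly decreasing or constant. As the $x_i$ are incomparable, the first two kinds both occur. Then $(i,j)\mapsto x_{n+1-i}\vee x_{n+j}$ is an order-embedding of the grid.
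\end{proof}

\begin{thm}\label{equivalence}
Let $\A$ be a well-founded poset that is a forest or a distributive lattice. The following are equivalent.
\begin{enumerate}
\item Every collection over $\A$ that satisfies (uI) has a stable decomposition.
\item For some $c>0$, every collection over $\A$ with $c(U)\le c$ has a stable decomposition.
\item $s(\A)<\infty$.
\end{enumerate}
For a distributive lattice they hold exactly when the width is finite.
\end{thm}

\begin{proof}
Clearly (1) implies (2), and (2) implies (3) by Theorem \ref{lower}. For a forest, (3) implies (1) by Proposition \ref{upper}(1). For a distributive lattice, (3) implies finite width by Lemma \ref{lattice}, and finite width implies (1) by Theorem \ref{width}.
\end{proof}

\begin{cor}\label{growth}
Fix $0<c<1$. There are positive constants $\gamma_1,\gamma_2,n_0$, depending only on $c$, such that for $n\ge n_0$:
\[
\begin{array}{ll}
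\gamma_1n\le\log\kappa_\A(c)\le\gamma_2n&\text{if $\A$ is a well-founded forest with $s(\A)=n$,}\\[2pt]
\gamma_1\log n\le\log\kappa_\A(c)\le\gamma_2\log n&\text{if $\A=\{1,\dots,n\}^2$,}\\[2pt]
\gamma_1n\le\log\kappa_\A(c)\le\gamma_2n\log n&\text{if $\A=\Pa(I)$ with $|I|=n$.}
\end{array}
\]
\end{cor}

\begin{proof}
Combine Proposition \ref{upper}, Theorem \ref{lower} and the two embeddings of $\Bin_s$ above.
\end{proof}

\section{Interaction decomposition for Gaussian factor spaces}\label{s6}

If random variables are indexed by a tree, the sums of the factor spaces of its branches are hierarchical model subspaces in the sense of \cite{Lauritzen}. We show that all of them can meet at almost right angles although no stable decomposition exists.

We use the following facts from \cite[Chapters 2--4]{Janson}. For a space $X$ of centred jointly Gaussian variables, $\Gamma(X)=L^2(\sigma(X))$ is the orthogonal sum of the chaoses $\Gamma_j(X)$ of degree $j\ge0$, and $\Gamma_1(X)=X$. For an orthogonal sum, $\Gamma(X\oplus X')=\Gamma(X)\otimes\Gamma(X')$. A contraction $\Theta:X\to X'$ induces functorially a contraction $\Gamma(\Theta)$, which acts as $\Theta^{\otimes j}$ in degree $j$. If $\Theta$ is the orthogonal projection from $X$ to $X'$, then $\Gamma(\Theta)$ is the orthogonal projection from $\Gamma(X)$ to $\Gamma(X')$.

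\begin{thm}\label{gauss}
For every $c>0$ there are a countable well-founded tree $\T$ and jointly Gaussian finite-dimensional vectors $(Y_v,v\in\T)$ such that the collection $F(v)=L^2(Y_u,\,u\le v)$ satisfies $c(F)\le c$ and has no stable decomposition.
\end{thm}

\begin{proof}
Fix $h$ and write $U=U_h$. Put $c_1=3\theta$ and assume $c_1\le1/2$. Identify $K$ with a Gaussian space. Let the coordinates of $Y_v$ form a basis of $(1-N)^{-1}K_v$. The factor spaces over $\T_h$ are then $F_h(v)=\Gamma(U(v))$. We show that $c(F_h)$ is small, uniformly in $h$.

Let $S_v=U(v)\ominus U(\hat v^*)$, and let $\C_v$ be the lower set of elements comparable with $v$. For a lower set $\B\ni v$ put
\begin{align*}
R_v(\B)&=U(\B\cap\C_v)\ominus U(v)=\sum_{u\in\B,\ u>v}S_u,\\
M_v(\B)&=\Gamma(U(\hat v^*))\otimes\Big(\Gamma_{\ge2}(S_v)\oplus\big(\Gamma_{\ge1}(S_v)\otimes R_v(\B)\big)\Big).
\end{align*}
Put $M_v(\B)=0$ if $v\notin\B$. We omit $\B$ when $\B=\T_h$.

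The space $F_h(u)=\bigotimes_{v\le u}\Gamma(S_v)$ is spanned by Wick monomials. List the factors of a monomial of degree at least two in increasing order of their positions. If the last factor but one is at $v$, the monomial lies in $M_v(\hat u)$. Conversely $M_v(\B)\subseteq F_h(\B)$. So for $\B\ne\emptyset$,
\begin{equation}\label{chaos}
F_h(\B)=\R\oplus U(\B)\oplus\overline{\textstyle\sum_vM_v(\B)} .
\end{equation}
Each collection $\B\mapsto M_v(\B)$ has cosines at most $c_1$, because $U$ does. It remains to show that the spaces $M_v$ are almost orthogonal as a family. Let $f_v\in M_v$.

\smallskip
\noindent\underline{Comparable elements.} If $v<v'$, then $f_v$ has degree at most one in the variables of $K\ominus U(v)$, and $f_{v'}$ has degree at least two. So $f_v\perp f_{v'}$.

\smallskip
\noindent\underline{Elements of one block.} Let $|p|=i<h$, and let $X$ be the value of $U$ on the elements strictly below the block $\G_p$. The blocks indexed by the prefixes of $p$ form a space $K'\otimes E^{\otimes(h-i)}$, on which $N$ acts through the first factor. In it, $X=X_0\otimes E^{\otimes(h-i)}$ for a subspace $X_0$. There is also a vector $y\in K'$ with $(1-N)^{-1}\varphi=y\otimes\varphi$ for all $\varphi$ in the block $p$. If $y^\perp$ is the component of $y$ orthogonal to $X_0$, then $S_v=y^\perp\otimes K_v$ for $v\in\G_p$. Hence there is an orthogonal decomposition
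\[K=X\oplus\bigoplus_{u\in\G_p}S_u\oplus X'.\]
Split $\Gamma(K)$ orthogonally into \emph{types}, according to the degrees in the $S_u$, $u\in\G_p$, and in $X'$.

For $v\in\G_p$, let $g_v$ be the part of $f_v$ obtained by projecting its factor $R_v$ onto the sum of the $S_u$ with $u\in\G_p$ incomparable with $v$. This sum lies in $U(\C)\ominus U(v)$, where $\C=\{u:u\not>v\}$ is a lower set with $\C\cap\C_v=\hat v$. So $\|g_v\|\le c_1\|f_v\|$.

In a type that occurs in $f_v-g_v$, the occupied elements of $\G_p$ form a chain. The type determines $v$, as the position of the last factor but one, a factor in $X'$ being counted last. In a type that occurs in $g_v$, the occupied set has exactly two maximal elements, and $v$ is one of them. So only the $g_v$ give cross terms, and each type is shared by at most two of them. Therefore
\begin{equation}\label{same}
\Big|\sum_{v\ne v'\in\G_p}\langle f_v,f_{v'}\rangle\Big|\le\sum_{v\in\G_p}\|g_v\|^2\le c_1^2\sum_{v\in\G_p}\|f_v\|^2 .
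\end{equation}

\noindent\underline{Incomparable elements of different blocks.} Let $v\in\G_q$ and $v'\in\G_{q'}$ be incomparable, with $q\ne q'$. Let $p$ be the longest common prefix of $q$ and $q'$. Put $d=|q|-|p|$ and $d'=|q'|-|p|$, so that $d+d'\ge1$. Put $\D=\C_v\cap\C_{v'}=\hat v\cap\hat v'$ and
\[A_0=U(\hat v^*)\ominus U(\D),\qquad A_1=U(\C_v)\ominus U(\hat v^*).\]
Define $A_0'$ and $A_1'$ in the same way from $v'$. The cosine of $A_0\oplus A_1$ and $A_0'\oplus A_1'$ is at most $1/2$.

Vectors of $U(\C_v)$ are supported on the blocks that meet $\C_v$. These are the prefixes of $q$ and the blocks entirely above $v$. So vectors of $U(\C_v)$ and of $U(\C_{v'})$ overlap only on the prefixes of $p$.

We now bound the part of $\psi\in A_1$ on these prefixes. Write $\psi=(1-N)^{-1}\varphi$ with $\varphi\in K(\C_v)$. For a nonempty prefix $r$ of $q$, let $\psi_r$ be the component in the block $r$, and $\psi_{<r}$ the component on the proper prefixes of $r$. From $\psi=\varphi+N\psi$ we get
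\[\psi_{<r}=(1-N)^{-1}N\psi_r+(1-N)^{-1}\varphi_{<r}.\]
The last term lies in $U(\hat v^*)$, so it is orthogonal to $\psi$. It is supported on the proper prefixes of $r$, so it is orthogonal to $\psi_{<r}$. Hence
\[\|\psi_{<r}\|\le\|(1-N)^{-1}N\psi_r\|\le2\tau\|\psi_r\|.\]
Iterating, the part of $\psi$ on the prefixes of $p$ has norm at most $(2\tau)^d\|\psi\|$. The same holds for $A_1'$ with $d'$.

Put $\epsilon=(4\tau)^d$ and $\epsilon'=(4\tau)^{d'}$. By the preceding bounds, the cosine of $A_i$ and $A_j'$ is at most $\frac12\epsilon^i(\epsilon')^j$ for $i,j\in\{0,1\}$. So the orthogonal projection from $A_0\oplus A_1$ to $A_0'\oplus A_1'$ factors as
\[(1\oplus\epsilon')\,\Theta\,(1\oplus\epsilon),\qquad\|\Theta\|\le1 .\]
Now $M_v\subseteq\Gamma(U(\D))\otimes\Gamma(A_0)\otimes\Gamma_{\ge2}(A_1)$, and on this space $1\otimes\Gamma(1\oplus\epsilon)$ has norm at most $\epsilon^2$. Arguing likewise for $v'$, we obtain
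\[|\langle f_v,f_{v'}\rangle|\le(16\tau^2)^{d+d'}\|f_v\|\,\|f_{v'}\| .\]
For given $p$ and $d$ there are at most $|\G||\Lambda|^d$ elements $v$. For fixed $d$ and $d'$, apply the Cauchy--Schwarz inequality to the sums over $v$ and $v'$, and then to the sum over $p$. By Lemma \ref{block}(3), the pairs of the present kind contribute in total at most
\begin{equation}\label{different}
|\G|\sum_{d+d'\ge1}\rho^{d+d'}\ \sum_v\|f_v\|^2 .
\end{equation}

\noindent\underline{Conclusion.} By \eqref{same} and \eqref{different},
\[\Big|\,\big\|\textstyle\sum_vf_v\big\|^2-\sum_v\|f_v\|^2\Big|\le\eta\sum_v\|f_v\|^2,\qquad\eta=c_1^2+|\G|\big((1-\rho)^{-2}-1\big).\]
Suppose $\eta<1$. By \eqref{chaos}, $F_h$ is the image under the sum map of the orthogonal sum of the collections $\R$, $U$ and $M_v$. Lemma \ref{renorm} gives
\[c(F_h)\le1-(1-c_1)\frac{1-\eta}{1+\eta}\le c_1+2\eta .\]
Choose $\theta$ small, which fixes $\G$, and then choose $\rho$ small. This makes $c(F_h)\le c$ for every $h$.

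Take these fields for all $h\geq 1$, independent of each other. Let $\T$ be the union of the trees $\T_h$ with their roots identified; the roots carry no variable. Then $F$ is the orthogonal sum of the constants and of the centred parts of the $F_h$. So $c(F)\le c$.

Finally let $p\in\T_h$ with $|p|=h$. By \eqref{witness}, $y_p\in F(p)$, and the centred Gaussian variable $w_p$ is independent of $(Y_u,u<p)$. Hence $w_p\perp F(\hat p^*)$. Lemma \ref{obstruction} gives $\kappa(F)\ge2^{h-1}$ for every $h$, so $F$ has no stable decomposition.
\end{proof}

\end{document}
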